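# Can Selfish Defenders Who See Each Other Catch as Many Attackers as a Central Planner?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the security game of Mavronicolas, Monien and Papadopoulou, attackers choose vertices of a graph, $\delta$ selfish defenders choose one edge each, and the defenders at a vertex share its catch equally. The defenders are both self-interested and blind to each other's random choices. Which of the two handicaps costs protection?

We keep the selfishness and the sharing rule, and let the defenders see each other. In a *lottery equilibrium*, their positions are drawn jointly, the attackers know only the distribution, and no defender wishes to move after seeing the draw. The equilibrium is *stable* if every draw maximizes the defenders' potential function. For every graph without isolated vertices, and all numbers of attackers and defenders, we prove:

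- Every stable lottery equilibrium catches, in expectation, exactly as many attackers as a central planner who commands all the defenders can guarantee.
- A stable lottery equilibrium exists and is computable in polynomial time. Its Defense-Ratio is given by a formula of Tutte–Berge type.

Without stability, a lottery equilibrium may be suboptimal. If a defender may guard three vertices, all lottery equilibria may be suboptimal.

## 1 Introduction

### 1.1 The Question and its Rationale

Mavronicolas, Monien and Papadopoulou [14] study a game on a graph $G=(V,E)$ with $n$ vertices. Each of $\alpha$ attackers picks a vertex and hopes to escape. Each of $\delta$ defenders picks an edge and catches the attackers at its ends. Defenders who meet at a vertex split the reward equally. The *Defense-Ratio* is $\alpha$ divided by the expected number of attackers caught, and in a Nash equilibrium it is at least $\max\{1,n/2\delta\}$.

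They show that this bound is hard to attain. For $\delta\le n/2$, it requires that $\delta$ divide $n$, and deciding whether it is attained is NP-complete. For $n/2<\delta<\beta'(G)$, where $\beta'(G)$ is the size of a Minimum Edge Cover, it is never attained.

Their model is proposed as an alternative to a single planner who controls $\delta$ edges [8]. Replacing the planner changes two things at once: the defenders acquire separate interests, and they must randomize independently. But programs that guard one network may well observe each other while remaining hidden from an intruder. So we ask:

> *How much protection is lost to the selfishness of the defenders, if they can see each other and the attackers cannot see them?*

One expects some loss, because equal sharing pays a defender for attackers who would have been caught anyway. Take two disjoint edges and a fixed attack that sends three quarters of the attackers to the first. Two selfish defenders both guard the first edge, although they could have caught everyone.

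Nor can one simply hand the planner's solution to selfish defenders. Let $G$ consist of a triangle and a disjoint edge, with $\alpha=1$ and $\delta=2$. With probability $3/4$ the planner guards the lone edge and a random side of the triangle. Otherwise she guards two sides. The minimax attack puts probability $1/4$ on each vertex of the triangle and $1/4$ on the lone edge. A selfish defender on the lone edge then earns $1/4$, and she would earn $3/8$ by moving to the triangle.

### 1.2 Contribution

We show that nevertheless nothing need be lost. In the last example, the attacker may instead put $2/9$ on each vertex of the triangle and $1/3$ on the lone edge. She is still playing a best response, and now no defender wishes to move. Selfish attackers correct the incentives of selfish defenders in this way on every graph.

Against a fixed attack, the defenders play a congestion game, which has a potential function. In a *lottery equilibrium*, the defenders play a random pure equilibrium of this game, and the attackers best respond to its distribution. We call it *stable* if only global maximizers of the potential are drawn (Definition 4.1). Denote the planner's Defense-Ratio by $\mathsf{DR}^*(G,\delta)$. For all $\alpha,\delta\geq 1$ and all graphs without isolated vertices, we obtain the following.

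- **Optimality.** *Every* stable lottery equilibrium has Defense-Ratio $\mathsf{DR}^*(G,\delta)$ (Theorem 5.4). This is the main result. It extends to hosts of different values (Corollary 5.5).

- **No mediator is needed in the limit.** Suppose that the defenders keep making noisy (logit) best responses to each other, and that the attack is a best response to the resulting stationary distribution. Then the Defense-Ratio tends to $\mathsf{DR}^*(G,\delta)$ as the noise vanishes (Corollary 5.6).

- **Existence and value.** A stable lottery equilibrium is computable in polynomial time, and its lottery is one roll of a fair die with at most $4n$ faces. Moreover,
$$\mathsf{DR}^*(G,\delta)=\max\left\{1,\ \max_{U\subseteq V}\frac{n+|U|-|\Gamma(U)|}{2\delta+|U|-\mathsf{odd}(U)}\right\},$$
where $\Gamma(U)$ is the set of neighbors of $U$ outside $U$, and $\mathsf{odd}(U)$ counts the odd components of $G[U]$ (Theorem 6.1). The term $U=\emptyset$ is the bound $n/2\delta$ of [14]. For $\delta\le n/3$, a lottery equilibrium attains that bound exactly when $G$ has a Fractional Perfect Matching (Corollary 6.5).

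- **Limits.** A lottery equilibrium that is not stable may be suboptimal (Proposition 7.1). If subnetworks of three hosts are allowed, there is a game with two defenders in which every lottery equilibrium is suboptimal (Proposition 7.2).

### 1.3 Related Work and Comparison

The closest work is [14], which extends the single-defender analysis of [15]. It identifies optimal Nash equilibria when $\delta\geq\beta'(G)$ and when $G$ has a so-called $\delta$-Partitionable Fractional Perfect Matching. Our results use a different solution concept and cover all $G$ and $\delta$. Akrida et al. [1] let a single defender guard a larger connected subgraph. Lou et al. [12] study several defenders who protect their own targets.

The planner's game was studied by Gelastou et al. [8]. Its polynomial-time solvability is known from work on security games [11, 22]. The cost of independent randomization has been studied for teams with a *common* payoff [9, 21], where the incentive problem treated here does not arise. To our knowledge, it has not been asked whether reward-sharing defenders can sustain the planner's value.

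Lottery equilibria are special correlated equilibria in the sense of Aumann [3]. The potential is Rosenthal's [18]. Selecting its maximizers is a standard refinement [5, 17], whose inefficiency in congestion games was studied by Asadpour and Saberi [2]. Kleinberg and Oren [10] show, in a model of scientific credit, that a designer can repair equal sharing by reweighting the prizes. In our setting the opponents do the reweighting.

Our tools come from matching theory. Fair lotteries over matchings have been built from the Gallai–Edmonds decomposition by Roth et al. [19], and by replicating vertices by García-Soriano and Bonchi [7]. The inequalities behind our formula are akin to those of Balas and Pulleyblank [4] for matchable sets. Lemma 2.5 is the classical equalization of edge colorings [16], and Lemma 3.1 reflects the greedy property of Bouchet's matching delta-matroids [6].

### 1.4 Road Map

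Section 2 develops the graph theory, and Section 3 proves a lemma on signs. Section 4 defines the equilibria. Section 5 proves optimality, using only Lemmas 2.1 and 3.1 from the preliminaries. Section 6 gives the construction and the formula. Section 7 contains the counterexamples, and Section 8 concludes.

## 2 Background and Preliminaries from Graph Theory

### 2.1 Basics

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, none of them isolated. For a function $f$ on vertices, write $f(X)=\sum_{x\in X}f(x)$. A matching $M$ *covers* the set $V(M)$ of ends of its edges. The other vertices are *exposed*.

For $U\subseteq V$, let $\Gamma(U)$ and $\mathsf{odd}(U)$ be as in Section 1.2, and set
$$m(U)=\frac{|U|-\mathsf{odd}(U)}{2},\qquad y_U(v)=\begin{cases}2,& v\in U,\\ 0,& v\in\Gamma(U),\\ 1,&\text{otherwise.}\end{cases}$$
So $y_U(V)=n+|U|-|\Gamma(U)|$. A matching has at most $m(U)$ edges inside $U$. An edge inside $U$ has $y_U$-weight $4$, and every other edge has $y_U$-weight at most $2$.

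**Lemma 2.1.** *If $M$ and $M'$ are matchings with $|M|>|M'|$, then their edges, counted with multiplicity, can be redistributed into two matchings of sizes $|M|-1$ and $|M'|+1$.*

*Proof.* Some component of $M\triangle M'$ is a path with one more edge from $M$ than from $M'$. Exchange the two matchings along it. ∎

For a graph $F$, let $D(F)$ be the set of vertices exposed by some maximum matching. We use the following parts of the Gallai–Edmonds Theorem [13, Chapters 3 and 9].

**Theorem 2.2.** *Every component of $F[D(F)]$ has odd order, and is a single vertex if $F$ is bipartite. Every maximum matching of $F$ has $(|K|-1)/2$ edges inside each such component $K$, and it matches every vertex of $\Gamma(D(F))$ to a vertex of $D(F)$. The set $D(F)$ is computable in polynomial time.*

Any matching can be enlarged to a maximum one by augmenting paths, in polynomial time and without exposing a covered vertex.

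A *Fractional Perfect Matching* is a nonnegative weighting of the edges that sums to $1$ at each vertex. By a theorem of Tutte [20], one exists if and only if $|\Gamma(U)|\ge|U|$ for every independent set $U$.

### 2.2 Schedules

A *piece* is either an edge of $G$ or a single vertex; the latter is called a *stub*. A *round* is a set of pairwise disjoint pieces. Equivalently, a round is a matching in the graph obtained by attaching a pendant edge to each vertex of $G$.

An *$(r,N)$-schedule* is a list of $N$ rounds such that each vertex is covered in exactly $r$ of them. Its *size* $T$ is the total number of pieces. Summing $y_U$ over all pieces gives, for every $U\subseteq V$,
$$r\cdot y_U(V)\ \le\ 2T+2N\,m(U). \tag{1}$$

**Definition 2.1.** Let $U\subseteq V$, and let $S$ be a set of isolated vertices of $G[U]$. The pair $(U,S)$ *certifies* a schedule if:

- **(C1)** All components of $G[U]$ are odd, and each round has exactly $m(U)$ edges inside $U$.
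- **(C2)** Each piece that meets $\Gamma(U)$ is an edge with its other end in $U$. Each piece that meets $\Gamma(S)$ is an edge with its other end in $S$.
- **(C3)** Each stub lies in $S$ or in a component of $G[U]$ with at least three vertices.

**Lemma 2.3.** *If $(U,S)$ certifies a schedule, then (1) holds with equality for $U$.*

*Proof.* Stubs have $y_U$-weight $2$ by (C3), and so do edges that meet $\Gamma(U)$, by (C2). Any other edge either lies outside $U\cup\Gamma(U)$ and has weight $2$, or lies inside $U$ and has weight $4$. By (C1), the last case occurs $N\,m(U)$ times. ∎

Certified schedules always exist when the parameters are even:

**Proposition 2.4.** *Given even integers $0<r\le N$, an $(r,N)$-schedule and a pair certifying it can be computed in time polynomial in $n$ and $N$.*

*Proof.* Take $N$ disjoint copies $G_1,\dots,G_N$ of $G$. For each $v\in V$, add a set $Z_v$ of $N-r$ new vertices, each adjacent to all $N$ copies of $v$. Call the resulting graph $\widehat G$, and let $Z=\bigcup_vZ_v$.

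Permuting the copies of $G$, and permuting each $Z_v$, gives a group of automorphisms of $\widehat G$. Its orbits have size $N$ or $N-r$, so they are even. The set $D=D(\widehat G)$ is a union of orbits.

*The set $U$.* Let $U$ consist of the vertices of $G$ whose copies lie in $D$. We claim that $Z_v\cap D=\emptyset$ for $v\in U$. Otherwise, one component of $\widehat G[D]$ contains all copies of $v$. This component is mapped to itself by the group. So it is a union of orbits and has even order, contrary to Theorem 2.2.

Hence the components of $\widehat G[D]$ are the copies of the components of $G[U]$ and the single vertices of $Z\cap D$.

*The set $S$.* Let $I$ be the set of isolated vertices of $\widehat G[D]$, so that $Z\cap D\subseteq I$. Let $B$ be the bipartite graph with sides $I$ and $\Gamma(D)$ whose edges are all edges of $\widehat G$ that meet $I$. The group preserves $B$ and its sides, so $X=I\cap D(B)$ is a union of orbits. Let $S$ consist of the vertices of $G$ whose copies lie in $X$. These vertices are isolated in $G[U]$.

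By Theorem 2.2, $D(B)$ is independent in $B$, so the neighbors of $X$ lie outside $D(B)$. By the same theorem, every maximum matching of $B$ matches each neighbor of $X$ to a vertex of $I\cap D(B)=X$.

*The schedule.* Match each set $Z_v\subseteq D$ into the copies of $v$. This is a matching of $B$. Augment it to a maximum matching of $B$, and then to a maximum matching $\widehat M$ of $\widehat G$. Augmentation exposes no covered vertex, which has two consequences:

1. $\widehat M$ covers $Z\cap D$. It covers $Z\setminus D$ by the definition of $D$.
2. The edges of $\widehat M$ that meet $I$ form a maximum matching of $B$.

Let round $i$ consist of the edges of $\widehat M$ inside $G_i$, together with a stub for each exposed vertex of $G_i$. Exactly $N-r$ copies of $v$ are matched to $Z_v$, so $v$ is covered in exactly $r$ rounds.

Condition (C1) and the first half of (C2) follow from Theorem 2.2 for $\widehat G$. The copies of a vertex of $\Gamma(S)$ are neighbors of $X$, so they are matched into $X$. This gives the second half of (C2). Finally, an exposed vertex lies in $D$. If it lies in $I$, then it is exposed by a maximum matching of $B$, so it lies in $X$. This gives (C3). ∎

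**Lemma 2.5.** *An $(r,N)$-schedule of size $N\delta$ certified by $(U,S)$ can be transformed, in polynomial time, into one that is certified by $(U,S)$ and has exactly $\delta$ pieces in each round.*

*Proof.* While two rounds differ in size by at least $2$, apply Lemma 2.1 to them. The sum of the squared sizes decreases each time, and at the end all sizes equal $\delta$. The multiset of pieces is unchanged, which preserves the covering numbers, (C2) and (C3). There are still $N\,m(U)$ edges inside $U$, and no round holds more than $m(U)$ of them. So (C1) is preserved too. ∎

## 3 A Combinatorial Lemma

The next lemma lets us replace vertex weights by their signs. We set $\operatorname{sgn}0=0$.

**Lemma 3.1.** *Let $h$ be a real function on the vertices of a graph. A matching $M$ that maximizes $h(V(M))$ over all matchings also maximizes $(\operatorname{sgn}h)(V(M))$ over all matchings.*

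*Proof.* Suppose that $M'$ is better than $M$ for $\operatorname{sgn}h$. Switching $M$ along all components of $M\triangle M'$ yields $M'$, and the effects of the components add up. So switching along some single component improves $M$ for $\operatorname{sgn}h$.

This component is a path, and only its ends $x$ and $x'$ change status. Let $\epsilon=1$ if $x$ becomes covered and $\epsilon=-1$ if it becomes exposed, and define $\epsilon'$ likewise. Then
$$\operatorname{sgn}(\epsilon h(x))+\operatorname{sgn}(\epsilon' h(x'))>0.$$
So one term is positive and neither is negative. Hence $\epsilon h(x)+\epsilon'h(x')>0$, and the same switch improves $M$ for $h$. This is a contradiction. ∎

## 4 Game-Theoretic Framework

### 4.1 Attacks, Placements and the Potential

Fix integers $\alpha,\delta\ge1$. The attackers' mixed strategies matter to the defenders only through the expected number $w(v)$ of attackers at each vertex $v$. So we call a function $w:V\to\mathbb R_{\ge0}$ with $w(V)=\alpha$ an *attack*. Every attack is realized by letting each attacker play $w/\alpha$. A vertex $v$ is *attacked* if $w(v)>0$.

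A *placement* is a tuple $s=(s_1,\dots,s_\delta)\in E^\delta$. Let $d_s(v)$ be the number of indices $j$ with $v\in s_j$. The placement *covers* the set $V(s)=\{v: d_s(v)\ge1\}$. The utility of defender $j$ and the *potential* are
$$\mathsf U_j(s)=\sum_{v\in s_j}\frac{w(v)}{d_s(v)},\qquad \Phi_w(s)=\sum_{v\in V}\ \sum_{i=1}^{d_s(v)}\frac{w(v)}{i}.$$
If the defenders are inserted one by one, each raises $\Phi_w$ by her utility at the moment of insertion. So a unilateral move changes $\Phi_w$ by exactly the gain of the mover [18]. A placement that maximizes $\Phi_w$ over $E^\delta$ is a *$w$-maximizer*. No defender gains by moving away from it.

### 4.2 Lottery Equilibria

A *lottery* is a probability distribution $\pi$ on placements, drawn independently of the attackers' choices. Let $\mathsf{Hit}_\pi(v)$ be the probability that $v$ is covered, and let $\mathsf{MinHit}_\pi=\min_v\mathsf{Hit}_\pi(v)$.

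**Definition 4.1.** A pair $(w,\pi)$ of an attack and a lottery is a *lottery equilibrium* if:

- **(E1)** Every attacked vertex $v$ has $\mathsf{Hit}_\pi(v)=\mathsf{MinHit}_\pi$.
- **(E2)** In each placement in the support of $\pi$, no defender can increase her utility by changing her edge.

It is *stable* if each placement in the support of $\pi$ is a $w$-maximizer.

Condition (E1) says that every attacker plays a best response. The stability requirement implies (E2).

By (E1), the expected number of attackers caught is $\sum_v w(v)\,\mathsf{Hit}_\pi(v)=\alpha\cdot\mathsf{MinHit}_\pi$. So the Defense-Ratio of a lottery equilibrium is $1/\mathsf{MinHit}_\pi$.

### 4.3 The Planner

A planner may impose any lottery, and the attackers then go to its least covered vertices. Her Defense-Ratio is
$$\mathsf{DR}^*(G,\delta)=\frac1{\max_\pi\mathsf{MinHit}_\pi}.$$
No Nash equilibrium or correlated equilibrium of the game has a smaller Defense-Ratio, since an attacker can always move to a least covered vertex.

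## 5 The Structure of Stable Equilibria

### 5.1 From Potential to Coverage

A $w$-maximizer need not maximize the number $w(V(s))$ of attackers caught. We show that, unless some attacked vertex is always covered, all $w$-maximizers are optimal against one *other* attack.

**Proposition 5.1.** *Let $w$ be an attack such that every attacked vertex is left uncovered by some $w$-maximizer. Then there is a nonzero function $y:V\to\{0,1,2\}$, positive only on attacked vertices, such that every $w$-maximizer maximizes $y(V(s))$ over all placements $s$.*

*Proof.* Form a graph $G^\circ$ whose vertices, called *seats*, are the pairs $(v,i)$ with $v\in V$ and $1\le i\le\delta+1$. Join $(u,i)$ to $(v,j)$ whenever $uv\in E$. Give the seat $(v,i)$ the weight $\omega(v,i)=w(v)/i$. The weight of an edge or a matching is the total weight of its seats.

Each placement $s$ has a *lift*: a matching of size $\delta$ in $G^\circ$ that covers exactly the seats $(v,i)$ with $i\le d_s(v)$. Its weight is $\Phi_w(s)$. Conversely, a matching of size $\delta$ projects to a placement whose potential is at least the weight of the matching.

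Let $\varphi(k)$ be the maximum weight of a matching of size $k$ in $G^\circ$. It is defined on an interval of integers containing $0,\dots,\delta+1$, and $\varphi(\delta)=\max_s\Phi_w(s)$. By Lemma 2.1, $\varphi(k-1)+\varphi(k+1)\le2\varphi(k)$. Set
$$\lambda=\varphi(\delta+1)-\varphi(\delta),\qquad h=\omega-\lambda/2 .$$
By concavity, $\varphi(k)-\lambda k$ attains its maximum at $k=\delta$. Since $h(V(M))=\omega(V(M))-\lambda|M|$, a lift $M$ of any $w$-maximizer maximizes $h(V(M))$ over matchings of *all* sizes. In particular:

- **(a)** Each edge of $M$ has weight at least $\lambda$.
- **(b)** Each edge of $G^\circ$ with both ends exposed by $M$ has weight at most $\lambda$.

**Claim 5.2.** *We have $\lambda>0$. If a lift of a $w$-maximizer covers a seat $(v,i)$ with $i\ge2$, then $h(v,i)<0$.*

*Proof.* Let $v$ be attacked, and let $u$ be any neighbor of $v$. Some $w$-maximizer leaves $v$ uncovered, and its lift exposes both $(v,1)$ and $(u,\delta+1)$. By (b),
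$$w(v)+\frac{w(u)}{\delta+1}\le\lambda .$$
Hence $\lambda>0$, and $w(v)\le\lambda$ for all $v\in V$. Moreover, if $w(v)=\lambda$, then no neighbor of $v$ is attacked.

Now suppose that a lift of a $w$-maximizer covers a seat $(v,i)$ with $i\ge2$ and $w(v)/i\ge\lambda/2$. Then $i=2$ and $w(v)=\lambda$. So the edge that covers this seat has weight $\lambda/2+0<\lambda$, contrary to (a). ∎

Define $\hat y=1+\operatorname{sgn}h$ on the seats, and set $y(v)=\hat y(v,1)$. Then $y(v)>0$ exactly when $w(v)\ge\lambda/2$. Such a vertex is attacked because $\lambda>0$, and such a vertex exists by (a).

Let $s$ be a $w$-maximizer with lift $M$, and let $t$ be any placement with lift $M'$. Then
$$\begin{aligned}
y(V(t))&\le \hat y(V(M')) &&\text{(since } \hat y\ge0)\\
&=2\delta+(\operatorname{sgn}h)(V(M'))\\
&\le 2\delta+(\operatorname{sgn}h)(V(M)) &&\text{(by Lemma 3.1)}\\
&=\hat y(V(M))\\
&=y(V(s)) &&\text{(by Claim 5.2).}
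\end{aligned}$$
This proves the proposition. ∎

### 5.2 Optimality

**Proposition 5.3.** *Let $w$ be any attack, and let $\pi$ be a lottery supported on $w$-maximizers. For every lottery $\pi'$, some attacked vertex $v$ satisfies $\mathsf{Hit}_{\pi'}(v)\le\mathsf{Hit}_\pi(v)$.*

*Proof.* This is clear if $\mathsf{Hit}_\pi(v)=1$ for some attacked $v$. Otherwise Proposition 5.1 applies, and
$$\sum_v y(v)\,\mathsf{Hit}_{\pi'}(v)=\mathbb E_{\pi'}\big[y(V(s))\big]\le\mathbb E_{\pi}\big[y(V(s))\big]=\sum_v y(v)\,\mathsf{Hit}_{\pi}(v).$$
Since $y$ is nonnegative and nonzero, the required inequality holds at some $v$ with $y(v)>0$. This vertex is attacked. ∎

The main result follows:

**Theorem 5.4.** *For every graph $G$ without isolated vertices and all $\alpha,\delta\ge1$, every stable lottery equilibrium has Defense-Ratio $\mathsf{DR}^*(G,\delta)$.*

*Proof.* Let $(w,\pi)$ be a stable lottery equilibrium, and let $\pi'$ be any lottery. For the vertex $v$ given by Proposition 5.3, Condition (E1) yields
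$$\mathsf{MinHit}_{\pi'}\le\mathsf{Hit}_{\pi'}(v)\le\mathsf{Hit}_\pi(v)=\mathsf{MinHit}_\pi .\qquad∎$$

Suppose now that hosts have different values, so that an attacker who escapes at $v$ gains $c(v)>0$. Condition (E1) then requires each attacked vertex to maximize $c(v)(1-\mathsf{Hit}_\pi(v))$.

**Corollary 5.5.** *With host values $c$, every stable lottery equilibrium minimizes $\max_v c(v)(1-\mathsf{Hit}_\pi(v))$ over all lotteries.*

*Proof.* The vertex given by Proposition 5.3 attains this maximum under $\pi$, and it pays an attacker at least as much under $\pi'$. ∎

### 5.3 Noisy Best Responses

We return to hosts of equal value. Fix an attack $w$ and a noise level $\tau>0$. In the *logit dynamics* [5], a uniformly random defender $j$ repeatedly looks at the others and moves to an edge $e$ with probability proportional to $\exp(\mathsf U_j(s_{-j},e)/\tau)$. By detailed balance, the unique stationary distribution is the lottery
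$$\pi_{w,\tau}(s)\ \propto\ \exp(\Phi_w(s)/\tau).$$
Call $w$ a *$\tau$-equilibrium* if $(w,\pi_{w,\tau})$ satisfies (E1). This models attackers who know only the long-run frequencies. It involves no mediator and no shared random source.

**Corollary 5.6.** *Fix $G$, $\alpha$ and $\delta$. A $\tau$-equilibrium exists for each $\tau>0$. Along any sequence of $\tau_k$-equilibria with $\tau_k\to0$, the Defense-Ratio tends to $\mathsf{DR}^*(G,\delta)$.*

*Proof.* Map $w$ to the set of attacks supported on the least covered vertices of $\pi_{w,\tau}$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is a $\tau$-equilibrium.

For the second claim, let $w_k$ be the given attacks. By compactness, it suffices to treat a subsequence along which $w_k\to w$ and $\pi_k=\pi_{w_k,\tau_k}\to\pi$. Condition (E1) passes to the limit. If $\Phi_w(s)<\Phi_w(t)$, then
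$$\pi_k(s)\le\exp\big((\Phi_{w_k}(s)-\Phi_{w_k}(t))/\tau_k\big)\to0 .$$
So $(w,\pi)$ is a stable lottery equilibrium. By Theorem 5.4, $\mathsf{MinHit}_{\pi_k}\to\mathsf{MinHit}_\pi=1/\mathsf{DR}^*(G,\delta)$. ∎

## 6 Computing a Stable Equilibrium

For $U\subseteq V$, set
$$R(U)=\frac{y_U(V)}{2\delta+2m(U)}=\frac{n+|U|-|\Gamma(U)|}{2\delta+|U|-\mathsf{odd}(U)} .$$
This section proves:

**Theorem 6.1.** *For every graph $G$ without isolated vertices and all $\alpha,\delta\ge1$, there is a stable lottery equilibrium whose lottery is uniform on a list of at most $4n$ placements. It is computable in time polynomial in $n$ and $\delta$. Moreover,*
$$\mathsf{DR}^*(G,\delta)=\max\Big\{1,\ \max_{U\subseteq V}R(U)\Big\}.$$

Scaling $w$ affects neither (E1) nor the set of $w$-maximizers, so we specify attacks up to a positive factor.

### 6.1 The Lower Bound

Insert the defenders of a placement one by one. Call a defender *fresh* (for $U$) if her edge lies inside $U$ and is disjoint from all earlier edges. The edges of the fresh defenders form a matching, so there are at most $m(U)$ of them.

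**Proposition 6.2.** *For every $U\subseteq V$, $\mathsf{DR}^*(G,\delta)\ge\max\{1,R(U)\}$.*

*Proof.* The bound $1$ is clear. A fresh defender raises the $y_U$-weight of the covered set by $4$, and any other defender raises it by at most $2$. So $y_U(V(s))\le2\delta+2m(U)$ for every placement $s$. Taking expectations gives $\mathsf{MinHit}_\pi\cdot y_U(V)\le2\delta+2m(U)$ for every lottery $\pi$. ∎

### 6.2 Too Many Defenders

For $\delta\geq\beta'(G)$, we check that the vertex-balanced equilibrium of [14, Section 9] is stable.

**Proposition 6.3.** *Theorem 6.1 holds when $\delta\ge\beta'(G)$.*

*Proof.* Let $s$ be a placement that includes a Minimum Edge Cover. Let $\pi$ choose $s$ with certainty, and let $w=d_s$. Every vertex is covered, so (E1) holds.

For an integer $d\ge1$, the sum $\sum_{i=1}^k(d/i-1)$ attains its maximum over $k\geq 0$ at $k=d$. So for any placement $t$,
$$\Phi_w(t)-2\delta=\sum_v\sum_{i=1}^{d_t(v)}\Big(\frac{d_s(v)}i-1\Big)\le\Phi_w(s)-2\delta .$$
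Thus $(w,\pi)$ is a stable lottery equilibrium with Defense-Ratio $1$. The formula follows from Proposition 6.2. ∎

### 6.3 Few and Many Defenders

One algorithm handles both remaining ranges of [14].

> **Algorithm** StableLottery
>
> **Input:** A graph $G$ and an integer $1\le\delta<\beta'(G)$.
>
> **Output:** A stable lottery equilibrium $(w,\pi)$.
>
> 1. Apply Proposition 2.4 to the pairs of even integers $0<r\le N\le4n$ until it returns a schedule of size $N\delta$. Let $(U,S)$ certify this schedule.
> 2. Use Lemma 2.5 to give each round exactly $\delta$ pieces.
> 3. Turn each round into a placement. Keep its edges. Replace a stub $v\in S$ by any edge at $v$. Replace a stub $v\in U\setminus S$ by an edge of $G[U]$ at $v$.
> 4. Let $\pi$ be uniform on these $N$ placements, and let $w$ be given by the table below.

| $v$ lies in | $S$ | $U\setminus S$ | $V\setminus(U\cup\Gamma(U))$ | $\Gamma(U)\setminus\Gamma(S)$ | $\Gamma(S)$ |
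|---|---|---|---|---|---|
| $w(v)$ | $6$ | $4$ | $3$ | $2$ | $0$ |

The vertices of $S$ are isolated in $G[U]$, so $\Gamma(S)\subseteq\Gamma(U)$ and the five sets partition $V$. Step 3 is possible by (C3).

**Proposition 6.4.** *Theorem 6.1 holds when $\delta<\beta'(G)$.*

*Proof.* We verify the algorithm in four steps.

*Step 1 of the algorithm succeeds.* Apply Proposition 2.4 with $r=N=2$. Each of the two rounds covers $V$, so it has at least $\beta'(G)>\delta$ pieces. By Lemma 2.3, the certifying set $U$ has $R(U)>1$.

Hence a set $U^*$ that maximizes $R$ has $R(U^*)>1$. Put $N=2y_{U^*}(V)$ and $r=4\delta+4m(U^*)$. These integers are even, $0<r<N\le4n$, and $N/r=R(U^*)$. Let the schedule computed for this pair have size $T$ and be certified by $(U,S)$. Inequality (1) for $U^*$ gives $T\ge N\delta$. Lemma 2.3 and $R(U)\le N/r$ give $T\le N\delta$. So $T=N\delta$.

From now on, $r,N,U,S$ are those found by the algorithm. By Lemma 2.3, $N/r=R(U)$.

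*Every placement $t$ has $\Phi_w(t)\le6\delta+2m(U)$.* Insert the defenders one by one, and consider first an edge that is not inside $U$. Its $w$-weight is $6+0$ if it meets $S$, at most $4+2$ if it meets $U\setminus S$, and at most $3+3$ if it misses $U$. So a defender on it adds at most $6$ to the potential. An edge inside $U$ has both ends in $U\setminus S$. A defender on it adds $8$ if she is fresh, and at most $4+4/2=6$ otherwise. At most $m(U)$ defenders are fresh, and the bound follows.

*Every constructed placement attains this bound.* Insert first the edges of the round, which are disjoint. By (C1), exactly $m(U)$ of them lie inside $U$, and each of these adds $8$. By (C2), each of the others adds $6+0$, $4+2$ or $3+3$.

Now insert the replacements of the stubs. For a stub in $S$, the replacement adds $6+0$. Any other stub $v$ lies in a component $K$ of $G[U]$ with $|K|\ge3$. By (C1), the round has $(|K|-1)/2$ edges inside $K$. These cover $K\setminus\{v\}$, so $v$ is the only stub in $K$. The other end of its replacement has therefore been covered exactly once, and the replacement adds $4+4/2=6$.

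The total is $6\delta+2m(U)$. In particular $w\ne0$, and $\pi$ is supported on $w$-maximizers.

*Condition (E1) holds.* Each vertex is covered in exactly $r$ rounds. As we just saw, Step 3 covers new vertices only in $\Gamma(S)$, where $w=0$. So $\mathsf{Hit}_\pi(v)\ge r/N$ for all $v$, with equality if $v$ is attacked.

Thus $(w,\pi)$ is a stable lottery equilibrium with Defense-Ratio $N/r=R(U)$. So $\mathsf{DR}^*(G,\delta)\le R(U)$, and Proposition 6.2 gives the formula. Step 1 tries $O(n^2)$ pairs, each on a graph with $O(n^2)$ vertices, so the running time is polynomial. ∎

Propositions 6.3 and 6.4 together prove Theorem 6.1.

### 6.4 Defense-Optimality Revisited

For Nash equilibria, attaining $n/2\delta$ requires that $\delta$ divide $n$. At $\delta=n/3$, it is equivalent to partitioning $G$ into triangles [14, Sections 2 and 7]. Both obstacles disappear for lottery equilibria.

**Corollary 6.5.** *Let $\delta\le n/2$. There is a lottery equilibrium with Defense-Ratio $n/2\delta$ if and only if*
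$$2\delta\,\big(|U|-|\Gamma(U)|\big)\le n\,\big(|U|-\mathsf{odd}(U)\big)\quad\text{for all }U\subseteq V. \tag{2}$$
*This condition is decidable in polynomial time. For $\delta\le n/3$, it holds if and only if $G$ has a Fractional Perfect Matching.*

*Proof.* Condition (2) says that $R(U)\le R(\emptyset)=n/2\delta$ for all $U$. So the first two claims follow from Theorem 6.1.

For an independent set $U$, (2) reads $|\Gamma(U)|\ge|U|$. So (2) implies that $G$ has a Fractional Perfect Matching.

Conversely, assume that $G$ has one and that $\delta\le n/3$. Given $U$, let $U_0$ be the set of isolated vertices of $G[U]$, and let $U_1=U\setminus U_0$. Then $|\Gamma(U)|\ge|\Gamma(U_0)|\ge|U_0|$, so the left side of (2) is at most $\frac{2n}3|U_1|$. Each odd component within $U_1$ has at least three vertices, so the right side is at least $\frac{2n}3|U_1|$. ∎

## 7 Two Counterexamples

### 7.1 Equilibria that are not Stable

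**Proposition 7.1.** *For the cycle $C_8$ and $\delta=4$, there is a lottery equilibrium with Defense-Ratio $8/7$, while $\mathsf{DR}^*(C_8,4)=1$.*

*Proof.* A Perfect Matching gives $\mathsf{DR}^*=1$. Number the vertices $1,\dots,8$ around the cycle, and let $w\equiv1$ up to scaling. Consider the placement on the edges $12$, $23$, $45$ and $78$.

The last two defenders earn the maximum possible utility $2$. The first two earn $3/2$. If one of them leaves, the uncovered vertices are $\{1,6\}$ or $\{3,6\}$. Neither pair is an edge, so she cannot earn more than $3/2$. The uniform lottery on the eight rotations of this placement covers each vertex with probability $7/8$, so it satisfies (E1) and (E2). ∎

### 7.2 Subnetworks with Three Hosts

The definitions of Section 4 apply unchanged when $E$ is replaced by any family of vertex sets. The optimality result then fails, even for the best equilibrium.

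**Proposition 7.2.** *There is a family of sets of size at most three on seven vertices for which, with $\delta=2$, no lottery equilibrium attains the planner's Defense-Ratio.*

*Proof.* Let $V$ be the disjoint union of $K$ and $L$, with $|K|=4$ and $|L|=3$. A defender may choose $L$, a triple $K\setminus\{v\}$ with $v\in K$, or a pair $\{v,a\}$ with $v\in K$ and $a\in L$.

Let $y$ be $2$ on $K$ and $1$ on $L$, so that $y(V)=11$. Every placement covers $y$-weight at most $9$. Up to the order of the defenders, equality holds only for
$$P_v=(K\setminus\{v\},\,L)\qquad\text{and}\qquad Q_{v,a}=(K\setminus\{v\},\,\{v,a\}).$$
So $\mathsf{MinHit}_\pi\le9/11$ for every $\pi$. Giving probability $2/11$ to each $P_v$ and $1/44$ to each $Q_{v,a}$ attains this value.

It follows that any optimal lottery uses only these placements and covers each vertex with probability exactly $9/11$. Only $P_v$ leaves $v\in K$ uncovered, so each $P_v$ has probability $2/11$. Together these cover $L$ with probability only $8/11$. So for each $a\in L$, some $Q_{v,a}$ has positive probability.

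Suppose that such a lottery satisfies (E2) for an attack $w$. In $P_v$, the defender on $K\setminus\{v\}$ may exchange any of her vertices for $v$. This holds for every $v\in K$, so $w$ takes a constant value $k$ on $K$.

Let $a\in L$ have the least weight $\ell$ in $L$, and take a placement $Q_{v,a}$ in the support. The defender on $\{v,a\}$ earns $k+\ell$. She would earn $w(L)$ by moving to $L$, and $k+k/2+k/2$ by moving to a triple of $K$ that contains $v$. Hence
$$k+\ell\ge w(L)\ge3\ell\qquad\text{and}\qquad k+\ell\ge2k .$$
So $k\ge2\ell$ and $\ell\ge k$. This forces $k=\ell=0$, and then $w(L)=0$. Thus $w(V)=0$, a contradiction. ∎

## 8 Epilogue

When each defender guards a single link, selfishness under equal sharing costs no protection in any stable lottery equilibrium. In this sense, the gap between the best Nash equilibrium and the planner is due to independent randomization alone.

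We leave three problems open:

1. the largest possible loss in a lottery equilibrium that is not stable;
2. the loss of stable lottery equilibria as a function of the size of the subnetworks;
3. the rate of convergence in Corollary 5.6, and the mixing time of the dynamics behind it.

## References

[1] E. C. Akrida, A. Deligkas, T. Melissourgos and P. G. Spirakis, Connected subgraph defense games, *Algorithmica* 83 (2021), 3403–3431.

[2] A. Asadpour and A. Saberi, On the inefficiency ratio of stable equilibria in congestion games, *WINE* 2009.

[3] R. J. Aumann, Subjectivity and correlation in randomized strategies, *Journal of Mathematical Economics* 1 (1974).

[4] E. Balas and W. R. Pulleyblank, The perfectly matchable subgraph polytope of an arbitrary graph, *Combinatorica* 9 (1989).

[5] L. E. Blume, The statistical mechanics of strategic interaction, *Games and Economic Behavior* 5 (1993).

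[6] A. Bouchet, Matchings and Δ-matroids, *Discrete Applied Mathematics* 24 (1989).

[7] D. García-Soriano and F. Bonchi, Fair-by-design matching, arXiv:1802.02562.

[8] M. Gelastou, M. Mavronicolas, V. Papadopoulou, A. Philippou and P. G. Spirakis, The power of the defender, *ICDCS Workshops* 2006.

[9] A. X. Jiang, A. D. Procaccia, Y. Qian, N. Shah and M. Tambe, Defender (mis)coordination in security games, *IJCAI* 2013.

[10] J. Kleinberg and S. Oren, Mechanisms for (mis)allocating scientific credit, *STOC* 2011.

[11] D. Korzhyk, V. Conitzer and R. Parr, Complexity of computing optimal Stackelberg strategies in security resource allocation games, *AAAI* 2010.

[12] J. Lou, A. M. Smith and Y. Vorobeychik, Multidefender security games, arXiv:1505.07548.

[13] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[14] M. Mavronicolas, B. Monien and V. G. Papadopoulou, How many attackers can selfish defenders catch?, *Discrete Applied Mathematics* 161 (2013), 2563–2586. Section numbers refer to arXiv:0812.4206.

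[15] M. Mavronicolas, V. Papadopoulou, G. Persiano, A. Philippou and P. G. Spirakis, The price of defense and fractional matchings, *ICDCN* 2006, 115–126.

[16] C. J. H. McDiarmid, The solution of a timetabling problem, *Journal of the Institute of Mathematics and its Applications* 9 (1972).

[17] D. Monderer and L. S. Shapley, Potential games, *Games and Economic Behavior* 14 (1996).

[18] R. W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, *International Journal of Game Theory* 2 (1973).

[19] A. E. Roth, T. Sönmez and M. U. Ünver, Pairwise kidney exchange, *Journal of Economic Theory* 125 (2005).

[20] W. T. Tutte, The 1-factors of oriented graphs, *Proceedings of the American Mathematical Society* 4 (1953).

[21] B. von Stengel and D. Koller, Team-maxmin equilibria, *Games and Economic Behavior* 21 (1997).

[22] H. Xu, The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design, arXiv:1603.02377.
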